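\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4,amssymb,amsmath,amsthm,bm,hyperref}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
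\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ot}[2]{\bm t_{#1}^{#2}}
\newcommand{\bt}[2]{\tilde{\bm t}_{#1}^{#2}}
\newcommand{\id}{\bm{id}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\adm}{\mathrm{Adm}}
\newcommand{\wto}{\rightharpoonup}

\title{Hamilton--Jacobi equations for controlled nonlinear diffusions:\\ measurable coefficients and the threshold at McCann's exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of Conforti, Kraaij, Tamanini and Tonon for Hamilton--Jacobi equations on the Wasserstein space requires the uncontrolled dynamics to be the gradient flow of a geodesically semiconvex energy. We show that ellipticity can replace this curvature condition. The drift may be any bounded, uniformly elliptic matrix times the gradient of a convex reference energy of McCann type, plus a lower order term. The running cost is convex in the control, with quadratic growth. The coefficients are continuous in the measure but only measurable in space. On the measures of finite energy, in dimension $d\ge2$, we prove a comparison principle and show that the value function is the unique bounded viscosity solution. This covers diffusions of order $m>1-1/d$ with rough coefficients, pressures of that order which violate McCann's condition, and Keller--Segel interactions when $m>2-2/d$. The exponent $1-1/d$ cannot be lowered. For the fast diffusion equation with quadratic cost, $d\ge3$ and $d/(d+2)<m<1-1/d$, the diffusion can be frozen at arbitrarily small cost, and for an open dense set of rewards there is no bounded continuous viscosity solution.
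\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cE$ be an energy on the Wasserstein space $\cP_2(\R^d)$ that satisfies McCann's condition \cite{Mc97}. The series of papers \cite{CKT21,CKT23,CKTT24} studies the equation
\begin{equation}\label{eq:HJ0}
f+\ip{\grad\cE}{\grad f}_{L^2(\mu)}-\tfrac12\|\grad f\|_{L^2(\mu)}^2=h
\end{equation}
and identifies its unique viscosity solution with the value function of a controlled gradient flow. The definition of solution, the comparison principle and the existence proof all rest on the Evolution Variational Inequality (EVI) for the uncontrolled dynamics. This inequality is fragile. It is in general lost if the medium is heterogeneous, if the interaction is singular, or if the pressure law is modified on a bounded range of densities.

This article asks how much of McCann's condition the Hamilton--Jacobi equation needs. The model case is the control system
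\begin{equation}\label{eq:model}
\partial_t\mu=\nabla\cdot\big(A(x,\mu(x))\nabla\mu^m\big)+\nabla\cdot\big((b_0+K*\mu-u)\,\mu\big)
\end{equation}
with reward $\int_0^\infty e^{-t}\big(h(\mu_t)-\frac12\int|u_t|^2\dd\mu_t\big)\dd t$. The matrix $A$ is bounded, uniformly elliptic and continuous in the density, $b_0$ has linear growth, and both are only measurable in $x$. The kernel $K$ may be singular. The value function should solve
\begin{equation}\label{eq:HJmodel}
f+\int\grad f\cdot\big(A\nabla\mu^m+(b_0+K*\mu)\mu\big)\dd x-\frac12\int|\grad f|^2\dd\mu=h .
\end{equation}
We find that the dynamics need not satisfy any curvature bound, and need not be a gradient flow. What remains of McCann's condition is its exponent. For kernels that are subcritical under scaling, \eqref{eq:HJmodel} is well posed on the measures of finite energy whenever $m>1-1/d$. If $d\ge3$ and $d/(d+2)<m<1-1/d$, then for a generic reward it has no bounded continuous solution, even with $A=\mathrm{Id}$ and $b_0=K=0$.

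\paragraph{Ellipticity in place of curvature}
A convex energy $\cE$ still appears in our proofs, but only as a reference; for \eqref{eq:model} it is the R\'enyi entropy of order $m$. Suppose that a supersolution is touched from below at $\pi$ by $-\theta\cE-\frac1{2\eps}W_2^2(\cdot,\gamma)$. Such energy penalizations are usually taken with $\theta$ small. We take $\theta$ \emph{large}. Coercivity of the Hamiltonian then forces $\pi$ to be a minimizing movement step for $\cE$ from $\gamma$, up to a relative error $O(1/\theta)$. By convexity, the slope of $\cE$ at $\pi$ exceeds the slope at $\gamma$ by at most $O(1/\theta)$. Hence the weak convergence of $\grad\cE(\pi)$ to $\grad\cE(\gamma)$ as $\eps\to0$ is strong up to an error $O(\theta^{-1/2})$, and strong convergence passes through measurable coefficients. The large term $\theta\cE$ cancels along controlled curves by the chain rule, so we can let $\theta\to\infty$. Variables are never doubled.

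\paragraph{Literature review}
Test functions made of a squared distance and a multiple of the energy were used for controlled gradient flows by Feng and Kurtz \cite{FK06} and by Feng and Katsoulakis \cite{FK09}. Particular models outside the Wasserstein EVI framework have been treated through their special structure: the two-dimensional vorticity equation in \cite{FS13}, and a one-dimensional logarithmic diffusion in \cite{FMZ21}.

For mean field control with linear diffusion there are many comparison principles. Among them are \cite{CGKPR24,SY24,DJS23,ZTZ24}, the entropy penalization method of Daudin and Seeger \cite{DS23}, and the recent \cite{BEHZ26,BL26}. Several allow features that we do not, such as non-convex Hamiltonians, controlled volatility or common noise. To our knowledge, all of them require at least continuity of the coefficients in space, and none treats diffusion that depends on the density. In finite dimensions, discontinuous drifts are a well-known source of non-uniqueness \cite{BC24}. For the uncontrolled equation, Lisini \cite{Li09} treats variable coefficients, and Caillet and Santambrogio \cite{CS24} treat internal energies that violate McCann's condition.

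Several tools below are borrowed. Estimating one evolution by an auxiliary convex energy is the idea of the flow interchange technique \cite{MMS09}, which is also central to \cite{CS24}. Deriving optimality principles from viscosity inequalities by inf-convolution is classical, see \cite{Sw96}. Section \ref{sec:sub} adapts the extremal shift, or proximal aiming, construction \cite{KS88,CLSW98}, used on spaces of measures in \cite{Av19}. Regularizing a geodesic by a gradient flow, as in Section \ref{sec:cont}, comes from \cite{MTV20}.

\paragraph{Our contribution}
Theorem \ref{thm:main} gives comparison, existence of a solution and existence of optimal controls under Assumptions \ref{ass:E} and \ref{ass:coef}. With measurable coefficients it appears to be new even for linear diffusion. It also allows non-constant diffusion matrices and non-separable, non-quadratic Lagrangians, which \cite{CKTT24} lists as beyond its scope. Theorem \ref{thm:ill} shows that well-posedness breaks down below $m=1-1/d$. The uncontrolled equation does not see this threshold: it is well posed and smoothing for all $m>1-2/d$ \cite{Va06}, a range that contains the whole interval of Theorem \ref{thm:ill}.

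The results have the following limits. The control is unconstrained and acts on the drift only. The solution is defined on the measures of finite energy, and is continuous on the sublevel sets of the energy. For $m<1$ this means continuity on all of $\cP_2(\R^d)$, but for $m\ge1$ we say nothing about states of infinite energy. The endpoint $m=1-1/d$ is not treated.

\paragraph{Organization}
Section \ref{sec:setting} contains the assumptions and main results, and Section \ref{sec:prelim} the calculus and compactness tools. Section \ref{sec:comp} proves the comparison principle. Section \ref{sec:exist} shows that the value function is a solution. Section \ref{sec:ill} treats exponents below $1-1/d$. Three verifications are deferred to the Appendix.

\section{Setting, assumptions and main results}\label{sec:setting}

\textbf{Frequently used notation.} Throughout, $d\ge2$, $\cP_2=\cP_2(\R^d)$ and $\sM(\mu)=\int|x|^2\dd\mu$. Absolutely continuous measures are identified with their densities. The inner product and norm of $L^2(\mu;\R^d)$ are $\ip\cdot\cdot_\mu$ and $\|\cdot\|_\mu$, and the subscript is dropped when it is clear. $\Tan_\mu$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in this space. For absolutely continuous $\mu$, $\ot\mu\nu$ is the optimal map from $\mu$ to $\nu$, and $\bt\mu\nu=\ot\mu\nu-\id$. We write $\mu_n\wto\mu$ if $\mu_n\to\mu$ narrowly and $\sup_n\sM(\mu_n)<\infty$.

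Suppose that $\mu_n\to\mu$ in $L^1$. Fields $z_n\in L^2(\mu_n)$ converge \emph{weakly} to $z\in L^2(\mu)$ if $\|z_n\|_{\mu_n}$ is bounded and $\ip{z_n}\zeta_{\mu_n}\to\ip z\zeta_\mu$ for every bounded Borel field $\zeta$. They converge \emph{strongly} if moreover $\|z_n\|_{\mu_n}\to\|z\|_\mu$. The positive constants $c,C$ may change from line to line.

\subsection{Setting and assumptions}

Given $U:[0,\infty)\to\R$, let $P(r)=rU'(r)-U(r)$ be the associated pressure.

\begin{assumption}[Reference energy]\label{ass:E}
One of the following holds.
\begin{enumerate}[(a)]
\item $\cE(\mu)=\int U(\mu)\dd x+\int V\dd\mu+\frac12\int W*\mu\dd\mu$ if $\mu$ is absolutely continuous, and $\cE(\mu)=+\infty$ otherwise, where:
\begin{itemize}
\item $U$ is continuous, convex, superlinear and differentiable on $(0,\infty)$, with $U(0)=0$ and $U(r)\ge-Cr^\alpha$ near $0$ for some $\alpha>d/(d+2)$. The map $s\mapsto s^dU(s^{-d})$ is convex, and $P>0$ on $(0,\infty)$.
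\item $V:\R^d\to[0,\infty]$ is convex and lower semicontinuous, and its domain has nonempty interior $\Omega$.
\item $W:\R^d\to[0,\infty)$ is convex, even and $C^1$.
\item Both $F=U$ and $F=W$ satisfy $F(y+z)\le C(1+F(y)+F(z))$.
\end{itemize}
\item $\cE(\mu)=\int U(\mu^{ac})\dd x$, where $\mu^{ac}$ is the absolutely continuous part of $\mu$, $U(r)=r^m/(m-1)$ and $1-1/d<m<1$. Here $P(r)=r^m$, $V=W=0$ and $\Omega=\R^d$.
\end{enumerate}
\end{assumption}

Let $\cD(\cE)=\{\cE<\infty\}$. Let $\cD(\cI)$ be the set of absolutely continuous $\mu\in\cD(\cE)$ such that $P(\mu)\in W^{1,1}_{\rm loc}(\Omega)$ and
\begin{equation}\label{eq:xi}
\nabla P(\mu)+\mu\nabla V+\mu\,\nabla W*\mu=\mu\,\xi_\mu\quad\text{in }\Omega,\qquad\text{for some }\xi_\mu\in L^2(\mu).
\end{equation}
The information functional is $\cI(\mu)=\|\xi_\mu\|^2_\mu$ on $\cD(\cI)$, and $+\infty$ elsewhere. For $\mu\in\cD(\cI)$ and $u\in L^2(\mu)$, the drift and the running cost are
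\[
\sB[\mu](x)=A(x,\mu(x),\mu)\,\xi_\mu(x)+b[\mu](x),\qquad
\cL(\mu,u)=\int L\big(x,\mu(x),\mu,u(x)\big)\dd\mu(x).
\]

\begin{assumption}[Coefficients]\label{ass:coef}
There is $\Lambda\ge1$ such that the following hold. Continuity in $\mu$ refers to the convergence $\wto$.
\begin{enumerate}[(a)]
\item $A:\R^d\times(0,\infty)\times\cP_2\to\R^{d\times d}$ is Borel, and continuous in $(r,\mu)$ for each $x$. Moreover $|A|\le\Lambda$ and $z\cdot Az\ge|z|^2/\Lambda$.
\item $L:\R^d\times(0,\infty)\times\cP_2\times\R^d\to\R$ is Borel, convex in $u$, and continuous in $(r,\mu,u)$ for each $x$. Moreover $|u|^2/\Lambda-\Lambda\le L\le\Lambda(1+|u|^2)$.
\item For every $\mu\in\cD(\cI)$,
\[
\|b[\mu]\|_\mu^2\le\Lambda\big(1+\sM(\mu)+\cI(\mu)\big),\qquad
\ip{\sB[\mu]}{\xi_\mu}_\mu\ge\cI(\mu)/\Lambda-\Lambda\big(1+\sM(\mu)\big).
\]
If $\mu_n\wto\mu$ and $\cI(\mu_n)$ is bounded, then $b[\mu_n]\to b[\mu]$ weakly. If in addition $W_2(\mu_n,\mu)\to0$, the convergence is strong.
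\item $h:\cD(\cI)\to\R$ is bounded, and $h(\mu_n)\to h(\mu)$ whenever $\mu_n\wto\mu$ and $\cI(\mu_n)$ is bounded.
\end{enumerate}
\end{assumption}

By Lemma \ref{lem:compact} below, the sequences in (c) and (d) converge in $L^1$ and their limits lie in $\cD(\cI)$. In particular (d) holds if $h$ is bounded and continuous for $W_p$, $1\le p<2$, or for the $L^1$ norm.

\subsection{The candidate solution}

\begin{definition}\label{def:adm}
A pair $(\mu_t,u_t)_{t\in[0,T]}$ belongs to $\adm_T$ if $\mu_\cdot\in AC^2([0,T];\cP_2)$, $u$ is a Borel field, $\int_0^T(\cI(\mu_t)+\|u_t\|^2_{\mu_t})\dd t<\infty$, and
\begin{equation}\label{eq:state}
\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0,\qquad v_t=u_t-\sB[\mu_t],
\end{equation}
in the sense of distributions on $(0,T)\times\R^d$. A pair belongs to $\adm_\infty$ if it belongs to $\adm_T$ for all $T$ and $\int_0^\infty e^{-t}\|u_t\|_{\mu_t}^2\dd t<\infty$.
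\end{definition}

For $T\in(0,\infty]$ and $\mu\in\cD(\cE)$ set
\[
\cA_T(\mu_\cdot,u_\cdot)=\int_0^Te^{-t}\big(h(\mu_t)-\cL(\mu_t,u_t)\big)\dd t,\qquad
\Phi(\mu)=\sup_{\substack{(\mu_\cdot,u_\cdot)\in\adm_\infty\\ \mu_0=\mu}}\cA_\infty(\mu_\cdot,u_\cdot).
\]
We do not assume that a control determines its curve. Other discount rates reduce to this one by rescaling time, which preserves Assumption \ref{ass:coef}.

\subsection{The Hamiltonian and its test functions}

Let $L^*$ be the Legendre transform of $L$ in its last variable. It satisfies Assumption \ref{ass:coef}(b) with another constant. Define $\cL^*$ from $L^*$ in the same way as $\cL$ from $L$. Then $\cL(\mu,\cdot)$ and $\cL^*(\mu,\cdot)$ are continuous convex functions on $L^2(\mu)$, conjugate to each other. For $\mu\in\cD(\cI)$ and $p\in L^2(\mu)$ set
\begin{equation}\label{eq:H}
H(\mu,p)=\cL^*(\mu,p)-\ip p{\sB[\mu]}_\mu=\max_{u\in L^2(\mu)}\big\{\ip p{u-\sB[\mu]}_\mu-\cL(\mu,u)\big\}.
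\end{equation}
Every maximizer satisfies $\|u\|\le C(1+\|p\|)$. Our equation is
\begin{equation}\label{eq:HJ}\tag{HJ}
f(\mu)-H(\mu,\grad f(\mu))=h(\mu).
\end{equation}
A \emph{test function} is a function $\varphi=\theta\cE+\frac a2W_2^2(\cdot,\nu)$ with $\theta,a>0$ and $\nu\in\cP_2$. Its gradient at $\mu\in\cD(\cI)$ is
\[
\grad\varphi(\mu)=\theta\,\xi_\mu-a\,\bt\mu\nu .
\]
The operators of \cite{CKTT24} are defined through EVI and are not available here. We keep the sequential form of \cite[Definition 2.6]{CKTT24} and use these test functions instead. Continuity and semicontinuity of functions on $\cD(\cE)$ are always understood along $W_2$-convergent sequences on which $\cE$ is bounded.

\begin{definition}\label{def:visc}
Let $f:\cD(\cE)\to\R$ be bounded. It is a \emph{subsolution} of \eqref{eq:HJ} if it is upper semicontinuous and for every test function $\varphi$ there are $\mu_n\in\cD(\cI)$ with
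\[
(f-\varphi)(\mu_n)\to\sup(f-\varphi),\qquad\limsup_n\big[f(\mu_n)-H(\mu_n,\grad\varphi(\mu_n))-h(\mu_n)\big]\le0 .
\]
It is a \emph{supersolution} if it is lower semicontinuous and for every test function $\varphi$ there are $\mu_n\in\cD(\cI)$ with
\[
(f+\varphi)(\mu_n)\to\inf(f+\varphi),\qquad\liminf_n\big[f(\mu_n)-H(\mu_n,-\grad\varphi(\mu_n))-h(\mu_n)\big]\ge0 .
\]
It is a \emph{viscosity solution} if it is both.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:E} and \ref{ass:coef} hold.
\begin{enumerate}[(a)]
\item Every subsolution $f^\dagger$ and every supersolution $f^\ddagger$ of \eqref{eq:HJ} satisfy $f^\dagger\le\Phi\le f^\ddagger$ on $\cD(\cE)$.
\item $\Phi$ is bounded and continuous on $\cD(\cE)$, and it is the unique viscosity solution of \eqref{eq:HJ}. The supremum that defines it is attained.
\end{enumerate}
\end{theorem}

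If $f^\dagger$ and $f^\ddagger$ correspond to different rewards $h^\dagger$ and $h^\ddagger$, then (a) gives $\sup(f^\dagger-f^\ddagger)\le\sup(h^\dagger-h^\ddagger)$.

\begin{corollary}\label{cor:model}
Let $m>1-1/d$. Let $\cE$ be the internal energy with $U(r)=r^m/(m-1)$, or $U(r)=r\log r$ if $m=1$, and let $A$, $L$ and $h$ be as in Assumption \ref{ass:coef}. Let $b[\mu]=b_0+(K_0+K_1)*\mu$, where $b_0$ and $K_0$ are Borel fields with at most linear growth, and
\[
K_1\in L^q(\R^d;\R^d),\qquad1\le q<\infty,\qquad\frac1q<m-1+\frac1d .
\]
Then the conclusions of Theorem \ref{thm:main} hold.
\end{corollary}

\begin{remark}
The following examples are covered.
\begin{enumerate}[(i)]
\item Diffusions $\Delta\Pi(\mu)$ with $\Pi\in C^1(0,\infty)$ and $cr^{m-1}\le\Pi'(r)\le Cr^{m-1}$, $m>1-1/d$. Take $A=\Pi'(r)/(mr^{m-1})$ times the identity. For instance, $\Pi(r)=r+\frac9{10}\sin r$ violates McCann's inequality $r\Pi'\ge(1-1/d)\Pi$ at $r=\pi$.
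\item Attractive or repulsive kernels with $|K(x)|\le C|x|^{1-d}$, such as the Keller--Segel and Coulomb kernels, in the whole diffusion-dominated range $m>2-2/d$.
\item Equation \eqref{eq:HJ0} on $\cD(\cE)$ for the energies of \cite{CKTT24}, provided $P>0$ on $(0,\infty)$. Add quadratic polynomials to the semiconvex potentials to make them convex and nonnegative, and compensate by an affine drift $b$.
\end{enumerate}
\end{remark}

The definitions of $\cI$, $\Phi$ and viscosity solutions also make sense for the energy in Assumption \ref{ass:E}(b) when $m$ is smaller, as long as $m>d/(d+2)$.

\begin{theorem}\label{thm:ill}
Let $d\ge3$, $d/(d+2)<m<1-1/d$ and $1\le p<2$. Let $\cE(\mu)=\frac1{m-1}\int(\mu^{ac})^m\dd x$, $\sB[\mu]=\xi_\mu$ and $L=\frac12|u|^2$.
\begin{enumerate}[(a)]
\item For every $h\in C_b(\cP_p(\R^d))$ we have $\Phi\ge h$ on $\cP_2$.
\item There is a set $\cO\subset C_b(\cP_p(\R^d))$, open and dense for the supremum norm, such that \eqref{eq:HJ} has no viscosity solution when $h\in\cO$. For such $h$, neither $\Phi$ nor its upper semicontinuous envelope is a subsolution.
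\end{enumerate}
The set $\cO$ contains the tracking reward $-\min\{1,W_1(\cdot,\bar\mu)\}$ for every absolutely continuous target $\bar\mu\in\cP_2$.
\end{theorem}

\section{Preliminary results}\label{sec:prelim}

Assumptions \ref{ass:E} and \ref{ass:coef} are in force in Sections \ref{sec:prelim}--\ref{sec:exist}.

\subsection{Calculus for the reference energy}

\begin{lemma}\label{lem:E}
\begin{enumerate}[(a)]
\item $\cE$ is convex along geodesics and lower semicontinuous for $\wto$. For each $\delta>0$ there is $C_\delta$ with $\cE\ge-\delta\sM-C_\delta$.
\item $\cI$ is the squared local slope of $\cE$. For $\mu\in\cD(\cI)$ and $\nu\in\cP_2$, the fields $\xi_\mu$ and $\bt\mu\nu$ belong to $\Tan_\mu$, and
\begin{equation}\label{eq:tangent}
\cE(\nu)\ge\cE(\mu)+\ip{\xi_\mu}{\bt\mu\nu}_\mu .
\end{equation}
\item Every test function $\varphi$ has a minimizer $\mu$. It satisfies $\mu\in\cD(\cI)$ and $\grad\varphi(\mu)=0$.
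\item The gradient flow $(\sS_t)$ of $\cE$ is a continuous semigroup of $W_2$-contractions. For $\nu\in\cD(\cE)$, the function $t\mapsto\cI(\sS_t\nu)$ is nonincreasing and equals the squared metric speed of the flow for a.e.\ $t$. Its integral over $[0,s]$ is $\cE(\nu)-\cE(\sS_s\nu)$.
\item Let $(\mu_\cdot,u_\cdot)\in\adm_T$ and $\nu\in\cP_2$. Then $\cE(\mu_t)$ and $W_2^2(\mu_t,\nu)$ are finite and absolutely continuous on $[0,T]$, and for a.e.\ $t$
\[
\ddt\cE(\mu_t)=\ip{\xi_{\mu_t}}{v_t},\qquad\ddt\tfrac12W_2^2(\mu_t,\nu)=-\ip{\bt{\mu_t}\nu}{v_t}.
\]
If $\bar v_t$ is the projection of $v_t$ on $\Tan_{\mu_t}$, then for a.e.\ $t$
\begin{equation}\label{eq:firstorder}
W_2\big(\mu_{t+s},(\id+s\bar v_t)_\#\mu_t\big)=o(|s|)\qquad\text{as }s\to0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
All references in this proof are to \cite{AGS08}. For (a), and for convexity along generalized geodesics, see Section 9.3. Under Assumption \ref{ass:E}(a), part (b) follows from Theorem 10.4.13, Section 10.1.1 and Proposition 8.5.2. Under Assumption \ref{ass:E}(b), the identification of the slope and \eqref{eq:tangent} are verified in the Appendix below. In both cases the projection of $\xi_\mu$ on $\Tan_\mu$ also satisfies \eqref{eq:tangent}. Its norm is therefore at least the slope $\|\xi_\mu\|$, so $\xi_\mu\in\Tan_\mu$.

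In (c), a minimizer exists by (a) and has finite slope. The first variation along $(\id+s\zeta)_\#\mu$, $\zeta\in C_c^\infty(\Omega;\R^d)$, gives $\grad\varphi(\mu)=0$. Part (d) follows from Theorems 11.2.1 and 2.4.15. In (e), $\cE(\mu_t)$ is absolutely continuous because the slope is a strong upper gradient (Corollary 2.4.10). The three formulas follow from Proposition 8.4.6, Theorem 8.4.7 and (b).
\end{proof}

\subsection{Convergence of vector fields}

\begin{lemma}\label{lem:fields}
Let $\mu_n\wto\mu$ and $\mu_n\to\mu$ in $L^1$. Write $A_n=A(\cdot,\mu_n(\cdot),\mu_n)$ and $A_\infty=A(\cdot,\mu(\cdot),\mu)$.
\begin{enumerate}[(a)]
\item Every bounded sequence $z_n\in L^2(\mu_n)$ has a weakly convergent subsequence.
\item If $z_n\to z$ and $p_n\to p$ weakly, then
\[
\limsup_n\big|\ip{p_n}{z_n}-\ip pz\big|\le\limsup_n\|p_n\|\cdot\Big(\limsup_n\|z_n\|^2-\|z\|^2\Big)^{1/2}.
\]
In particular $\ip{p_n}{z_n}\to\ip pz$ if $z_n\to z$ strongly.
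\item If $z_n\to z$ weakly, then $A_nz_n\to A_\infty z$ and $A_n^\top z_n\to A_\infty^\top z$ weakly.
\item $\cL(\mu_n,\zeta)\to\cL(\mu,\zeta)$ for bounded Borel $\zeta$. If $z_n\to z$ weakly, then $\cL(\mu,z)\le\liminf_n\cL(\mu_n,z_n)$. The same statements hold for $\cL^*$ and for the quadratic forms $\ip{z}{A_nz}_{\mu_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz the momenta $z_n\mu_n$ are equi-integrable and tight, so a subsequence converges weakly in $L^1$. The limit $j$ satisfies $|\int j\cdot\zeta\dd x|\le C\|\zeta\|_\mu$ for bounded Borel $\zeta$, which gives (a). For (b), write $\ip{p_n}{z_n}=\ip{p_n}\zeta+\ip{p_n}{z_n-\zeta}$ with $\zeta$ bounded. We have
\[
\limsup_n\|z_n-\zeta\|^2=\limsup_n\|z_n\|^2-\|z\|^2+\|z-\zeta\|^2,
\]
and it remains to let $\zeta\to z$ in $L^2(\mu)$.

The matrices $A_n$ are bounded and converge to $A_\infty$ in $\mu$-measure. Hence $\int|A_n-A_\infty|^2\dd\mu_n\to0$, where we set $A_\infty=0$ on $\{\mu=0\}$. This gives (c). The same argument gives the first claim of (d), for both $\cL$ and $\cL^*$. For the second, pass to the limit in $\cL(\mu_n,z_n)\ge\ip{z_n}\zeta-\cL^*(\mu_n,\zeta)$ and take the supremum over bounded $\zeta$. Finally, the integrands $L^*$ and $z\cdot Az$ satisfy the same assumptions as $L$.
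\end{proof}

\begin{lemma}\label{lem:compact}
If $\mu_n\wto\mu$ and $\cI(\mu_n)$ is bounded, then $\mu\in\cD(\cI)$, $\mu_n\to\mu$ in $L^1$, and $\xi_{\mu_n}\to\xi_\mu$ weakly. In particular $\cI$ is lower semicontinuous for $\wto$.
\end{lemma}

The proof is in the Appendix. It follows that $\sB[\mu_n]\to\sB[\mu]$ weakly along such sequences. Thus $\mu\mapsto\sB[\mu]\mu\in L^1$ is weakly continuous on each narrowly compact set $\{\sM+\cI\le R\}$. This provides the measurability implicit in Definition \ref{def:adm}.

\subsection{Compactness of controlled curves}

Let $\mu\in\cD(\cI)$, $u\in L^2(\mu)$ and $v=u-\sB[\mu]$. Assumption \ref{ass:coef} gives $\|v\|^2\le C(1+\sM(\mu)+\cI(\mu)+\|u\|^2)$. Together with Young's inequality, it then gives
\begin{equation}\label{eq:coercive}
\ip{\xi_\mu}v\le-c\big(\cI(\mu)+\|v\|^2\big)+C\big(1+\sM(\mu)+\|u\|^2\big).
\end{equation}
This inequality takes the place of the controlled EVI of \cite{CKTT24}. Fix a constant $\bar c$ such that $\bar\cE:=\cE+\sM+\bar c\ge1+\sM/2$. Differentiating $\bar\cE(\mu_t)$ by Lemma \ref{lem:E}(e) and applying Gronwall's lemma, we obtain for every pair in $\adm_T$
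\begin{equation}\label{eq:energy}
\sup_{t\le T}\bar\cE(\mu_t)+\int_0^T\big(\cI(\mu_t)+\|v_t\|^2\big)\dd t\le Ce^{CT}\Big(\bar\cE(\mu_0)+\int_0^T\|u_t\|^2\dd t\Big).
\end{equation}

\begin{lemma}\label{lem:closure}
Let $\mu^n:[0,T]\to\cP_2$ be Borel curves and $u^n$ Borel fields. Suppose that $\mu^n_t\wto\mu_t$ for all $t$, and that
\[
\sup_{n,t}\sM(\mu^n_t)<\infty,\qquad\sup_n\int_0^T\big(\cI(\mu^n_t)+\|u^n_t\|^2\big)\dd t<\infty .
\]
Then there is a Borel field $u$ with $\int_0^T(\cI(\mu_t)+\|u_t\|^2)\dd t<\infty$ such that, along a subsequence, $\limsup_n\cA_T(\mu^n_\cdot,u^n_\cdot)\le\cA_T(\mu_\cdot,u_\cdot)$ and
\[
(u^n_t-\sB[\mu^n_t])\,\mu^n_t\to(u_t-\sB[\mu_t])\,\mu_t\qquad\text{weakly in }L^1((0,T)\times\R^d).
\]
\end{lemma}

\begin{proof}
Fatou's lemma gives $\int_0^T\cI(\mu_t)\dd t<\infty$. For a bounded Borel field $\zeta_t(x)$ let
\[
\Delta_n(t)=\|\mu^n_t-\mu_t\|_{L^1}+|h(\mu^n_t)-h(\mu_t)|+\big|\ip{\sB[\mu^n_t]}{\zeta_t}_{\mu^n_t}-\ip{\sB[\mu_t]}{\zeta_t}_{\mu_t}\big|.
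\]
For each $R$, Lemma \ref{lem:compact} shows that $\Delta_n(t)\mathbf 1_{\{\cI(\mu^n_t)\le R\}}\to0$ for a.e.\ $t$. The set of times at which $\cI(\mu^n_t)>R$ has measure at most $C/R$. Hence $\Delta_n\to0$ in measure. As $\Delta_n$ is bounded in $L^2(0,T)$, it tends to $0$ in $L^1(0,T)$. The arguments for Lemma \ref{lem:fields}(a) and (d) now apply to the measures $e^{-t}\mu^n_t(x)\dd x\dd t$. They give the field $u$ and the lower semicontinuity of the cost.
\end{proof}

\begin{corollary}\label{cor:curves}
Let $T\in(0,\infty]$ and $(\mu^n_\cdot,u^n_\cdot)\in\adm_T$. Suppose that $\mu^n_0\wto\mu_0$, that $\cE(\mu^n_0)$ is bounded, and that $\cA_T(\mu^n_\cdot,u^n_\cdot)\to\ell\in\R$. Then some $(\mu_\cdot,u_\cdot)\in\adm_T$ starting at $\mu_0$ satisfies $\cA_T(\mu_\cdot,u_\cdot)\ge\ell$.
\end{corollary}

\begin{proof}
Let $T<\infty$. The controls are bounded in $L^2$, so by \eqref{eq:energy} the curves are uniformly bounded and uniformly $\frac12$-H\"older for $W_2$. By the refined Ascoli theorem \cite[Proposition 3.3.1]{AGS08}, a subsequence converges narrowly at every time. By Lemma \ref{lem:closure} the limit solves \eqref{eq:state} and has reward at least $\ell$. It lies in $AC^2$ by \cite[Theorem 8.3.1]{AGS08}. For $T=\infty$, use a diagonal argument and the bound $\cA_\infty\le\cA_{T'}+Ce^{-T'}$ for finite $T'$.
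\end{proof}

\section{The comparison principle}\label{sec:comp}

We compare subsolutions and supersolutions with $\Phi$ separately. From a subsolution we construct a controlled curve that collects at least its value. For a supersolution we show that no controlled curve collects more than its value.

\subsection{Subsolutions lie below the value function}\label{sec:sub}

The curve is built by an explicit scheme. At each step the viscosity inequality provides a point $\pi_k$ near the current state $\nu_k$, and a velocity at $\pi_k$. We then apply that velocity to $\nu_k$.

\begin{proposition}\label{prop:subopt}
Let $f$ be a subsolution, $\mu_0\in\cD(\cE)$, $T<\infty$ and $\delta>0$. Then some $(\mu_\cdot,u_\cdot)\in\adm_T$ starting at $\mu_0$ satisfies
\[
f(\mu_0)\le\cA_T(\mu_\cdot,u_\cdot)+e^{-T}\|f\|_\infty+\delta .
\]
\end{proposition}

\begin{proof}
\underline{The scheme.} Let $\theta\in(0,1)$. Let $n$ be a large integer, $\tau=T/n$ and $\eps=\sqrt\tau$. Put $\theta_k=\theta(1-\kappa\tau)^k$, where $\kappa>0$ is fixed below and depends only on $\cE$ and $\Lambda$. For large $n$ we have $\theta e^{-2\kappa T}\le\theta_k\le\theta$ for all $k\le n$. Start from $\nu_0=\mu_0$. Given $\nu_k$, set
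\[
\varphi_k=\theta_k\cE+\frac1{2\eps}W_2^2(\cdot,\nu_k),\qquad N_k=\sM(\nu_k),\qquad G_k=\inf(\varphi_k-f)+\theta_kN_k .
\]
By Definition \ref{def:visc} we can choose $\pi_k\in\cD(\cI)$ with
\[
(\varphi_k-f)(\pi_k)\le\inf(\varphi_k-f)+\eps\tau,\qquad f(\pi_k)-h(\pi_k)\le H(\pi_k,\grad\varphi_k(\pi_k))+\eps .
\]
Let $u_k$ attain the maximum \eqref{eq:H} for this Hamiltonian, and define
\[
v_k=u_k-\sB[\pi_k],\qquad\nu_{k+1}=\big(\ot{\pi_k}{\nu_k}+\tau v_k\big)_\#\pi_k .
\]
We abbreviate $q_k=\bt{\pi_k}{\nu_k}/\eps$, $w_k=W_2(\pi_k,\nu_k)$, $e_k=\cE(\pi_k)+N_k$ and $r_k=h(\pi_k)-\cL(\pi_k,u_k)$. The two properties of $\pi_k$ then read
\begin{align}
\theta_ke_k+\frac{w_k^2}{2\eps}-f(\pi_k)&\le G_k+\eps\tau,\label{eq:s1}\\
\ip{q_k}{v_k}&\le\theta_k\ip{\xi_{\pi_k}}{v_k}+r_k-f(\pi_k)+\eps .\label{eq:s2}
\end{align}
Since $\sM(\pi_k)\le2N_k+2w_k^2$ and $\cE\ge-\sM/4-C$, we also have
\begin{equation}\label{eq:s3}
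e_k\ge\tfrac12(N_k-w_k^2)-C .
\end{equation}

\underline{One step.} By the definition of $\nu_{k+1}$,
\[
W_2^2(\pi_k,\nu_{k+1})\le\|\eps q_k+\tau v_k\|^2,\qquad N_{k+1}\le N_k+2\tau N_k^{1/2}\|v_k\|+\tau^2\|v_k\|^2 .
\]
Use $\pi_k$ as a competitor in the infimum defining $G_{k+1}$, and subtract \eqref{eq:s1}. This gives
\[
\frac{G_{k+1}-G_k}\tau\le\eps-\kappa\theta_ke_k+2\theta_kN_k^{1/2}\|v_k\|+2\eps\|v_k\|^2+\ip{q_k}{v_k}.
\]
Next insert \eqref{eq:s2}, and bound $-f(\pi_k)$ by \eqref{eq:s1}:
\begin{multline*}
\frac{G_{k+1}-G_k}\tau\le G_k+r_k+3\eps+2\eps\|v_k\|^2-\frac{w_k^2}{2\eps}\\
+\theta_k\Big[\ip{\xi_{\pi_k}}{v_k}+2N_k^{1/2}\|v_k\|-(\kappa+1)e_k\Big].
\end{multline*}
By \eqref{eq:coercive} and Young's inequality, the first two terms in the bracket add up to at most
\[
-c\big(\cI(\pi_k)+\|v_k\|^2\big)+C_0\big(1+N_k+w_k^2+\|u_k\|^2\big).
\]
We fix $\kappa=2C_0$. By \eqref{eq:s3}, the last term in the bracket then absorbs $C_0N_k$, at the price of $C(1+w_k^2)$. For $n$ large, depending on $\theta$ and $T$, the terms in $w_k^2$ and $\eps\|v_k\|^2$ are absorbed as well. We obtain
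\begin{equation}\label{eq:step}
\frac{G_{k+1}-G_k}\tau\le G_k+r_k+C\theta\big(1+\|u_k\|^2\big)-c\,\theta_k\big(\cI(\pi_k)+\|v_k\|^2\big).
\end{equation}

\underline{A priori bounds.} Multiply \eqref{eq:step} by $\tau(1+\tau)^{-k-1}$ and sum. For $j\le n$,
\begin{multline}\label{eq:sum}
\frac{G_j}{(1+\tau)^j}+\sum_{k<j}\frac{\tau}{(1+\tau)^{k+1}}\Big[-r_k-C\theta\big(1+\|u_k\|^2\big)+c\,\theta_k\big(\cI(\pi_k)+\|v_k\|^2\big)\Big]\\
\le G_0\le-f(\mu_0)+\theta\big(\cE(\mu_0)+\sM(\mu_0)\big).
\end{multline}
On the other hand, \eqref{eq:s1} and \eqref{eq:s3} give, for large $n$,
\begin{equation}\label{eq:Glow}
G_j\ge\frac{\theta_j}2N_j+\frac{w_j^2}{4\eps}-\|f\|_\infty-C\theta .
\end{equation}
Recall that $-r_k\ge\|u_k\|^2/\Lambda-C$. So if $\theta$ is small, $\sum_{k<n}\tau\|u_k\|^2$ is bounded independently of $n$ and $\theta$. For fixed $\theta$, the quantities
\[
\sum_{k<n}\tau\big(\cI(\pi_k)+\|v_k\|^2\big),\qquad\max_{j\le n}N_j,\qquad\max_{j\le n}w_j^2/\eps
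\]
are bounded independently of $n$.

\underline{The limit.} Keep $\theta$ fixed, and let $\mu^n_t=\pi_{\lfloor t/\tau\rfloor}$ and $u^n_t=u_{\lfloor t/\tau\rfloor}$. As $W_2(\nu_k,\nu_{k+1})\le\tau\|v_k\|$, we have $W_2(\mu^n_s,\mu^n_t)\le C_\theta(|t-s|+\eps)^{1/2}$. By \cite[Proposition 3.3.1]{AGS08}, along a subsequence $\mu^n_t\wto\mu_t$ for all $t$, where $\mu_\cdot$ is a continuous curve starting at $\mu_0$. For $\psi\in C_c^\infty(\R^d)$, Taylor's formula gives
\[
\Big|\int\psi\dd(\nu_{k+1}-\nu_k)-\tau\ip{\nabla\psi}{v_k}_{\pi_k}\Big|\le C_\psi\,\tau\|v_k\|\big(w_k+\tau\|v_k\|\big),
\]
and the sum of these errors over $k<n$ tends to $0$. Hence the field $u$ of Lemma \ref{lem:closure} satisfies \eqref{eq:state}, and $(\mu_\cdot,u_\cdot)\in\adm_T$. By \eqref{eq:sum} and \eqref{eq:Glow} with $j=n$,
\[
f(\mu_0)\le\cA_T(\mu_\cdot,u_\cdot)+e^{-T}\|f\|_\infty+C'\theta,
\]
with $C'$ independent of $\theta$. It remains to take $\theta$ small.
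\end{proof}

The proposition also yields solutions of the state equation.

\begin{corollary}\label{cor:flow}
\begin{enumerate}[(a)]
\item For every $\mu_0\in\cD(\cE)$ and every bounded Borel field $u:\R^d\to\R^d$, some pair in $\adm_\infty$ starts at $\mu_0$ and has $u_t\equiv u$.
\item $\Phi$ is bounded, and every subsolution satisfies $f\le\Phi$.
\end{enumerate}
\end{corollary}

\begin{proof}
The data $A$, $b-u$, $L=\frac12|\cdot|^2$ and $h=0$ satisfy Assumption \ref{ass:coef}. For these data the constant $0$ is a subsolution, by Lemma \ref{lem:E}(c). Proposition \ref{prop:subopt} and Corollary \ref{cor:curves} give a curve on $[0,1]$ with nonnegative reward, so its control vanishes. For the original data its control is $u$. Concatenating such curves proves (a).

Taking $u=0$ in (a) shows that $\Phi$ is bounded below, and it is clearly bounded above. Finally, extend the curve of Proposition \ref{prop:subopt} beyond $T$ with zero control. This gives $f(\mu_0)\le\Phi(\mu_0)+Ce^{-T}+\delta$ for all $T$ and $\delta$.
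\end{proof}

\subsection{Supersolutions lie above the value function}

A minimizing movement step for a convex energy does not increase the slope \cite[Theorem 3.1.6]{AGS08}. We need a version for approximate steps.

\begin{lemma}\label{lem:slope}
Let $\pi,\gamma\in\cD(\cI)$ and $\theta,\eps>0$. Set $q=\bt\pi\gamma/\eps$ and $p=q-\theta\xi_\pi$. Then
\[
\|\xi_\pi\|_\pi\le\|\xi_\gamma\|_\gamma+\frac2\theta\|p\|_\pi .
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:tangent} at $\pi$ and at $\gamma$ gives
\[
\ip{\xi_\pi}{\bt\pi\gamma}\le\cE(\gamma)-\cE(\pi)\le\|\xi_\gamma\|\,W_2(\pi,\gamma),
\]
that is, $\ip{\xi_\pi}q\le\|\xi_\gamma\|\|q\|$. Hence $\|q\|^2=\ip{\theta\xi_\pi+p}q\le(\theta\|\xi_\gamma\|+\|p\|)\|q\|$. The claim follows from $\theta\|\xi_\pi\|\le\|q\|+\|p\|$.
\end{proof}

\begin{proposition}\label{prop:superopt}
Let $f$ be a supersolution, $T<\infty$ and $(\gamma_\cdot,u_\cdot)\in\adm_T$. Then
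\[
f(\gamma_0)\ge\cA_T(\gamma_\cdot,u_\cdot)+e^{-T}f(\gamma_T).
\]
Consequently $f\ge\Phi$.
\end{proposition}

\begin{proof}
\underline{Inf-convolution.} Let $v_t=u_t-\sB[\gamma_t]$. Fix a large $\theta$, let $\eps$ run through the sequence $1/n$, and set
\[
F=f+\theta\cE,\qquad F_\eps(\nu)=\inf_{\pi\in\cD(\cE)}\Big\{F(\pi)+\frac1{2\eps}W_2^2(\pi,\nu)\Big\}.
\]
By the lower bound in Lemma \ref{lem:E}(a), $F_\eps$ is finite and Lipschitz on bounded sets. So $t\mapsto F_\eps(\gamma_t)$ is absolutely continuous. Suppose that $\pi_\eps$ satisfies
\begin{equation}\label{eq:nearmin}
F(\pi_\eps)+\frac1{2\eps}W_2^2(\pi_\eps,\gamma_t)\le F_\eps(\gamma_t)+\eps .
\end{equation}
The right side is at most $F(\gamma_t)+\eps$. Hence $\cE(\pi_\eps)\le C_\theta$ and $W_2^2(\pi_\eps,\gamma_t)\le C_\theta\eps$, uniformly in $t$. As $f$ and $\cE$ are both lower semicontinuous, \eqref{eq:nearmin} forces
\begin{equation}\label{eq:conv}
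f(\pi_\eps)\to f(\gamma_t)\quad\text{and}\quad F_\eps(\gamma_t)\to F(\gamma_t)\qquad\text{as }\eps\to0 .
\end{equation}
From now on $\eps$ is so small that $C_\theta\eps\le1$.

\underline{The derivative along the curve.} Fix a time $t$ at which $\gamma:=\gamma_t\in\cD(\cI)$, $v:=v_t\in L^2(\gamma)$, \eqref{eq:firstorder} holds, and every $F_\eps(\gamma_\cdot)$ is differentiable. Almost every $t$ has these properties. For fixed $\eps$, let $(\pi^j)$ be the sequence that Definition \ref{def:visc} provides for the test function $\theta\cE+\frac1{2\eps}W_2^2(\cdot,\gamma)$. Set
\[
\ell_j=\frac1\eps\ip{\bt{\pi^j}\gamma}{v\circ\ot{\pi^j}\gamma}_{\pi^j}=-\frac1\eps\ip{\bt\gamma{\pi^j}}v_\gamma .
\]
This sequence is bounded. Since $\bt\gamma{\pi^j}\in\Tan_\gamma$, it is unchanged if $v$ is replaced by its projection $\bar v$. The map $\ot{\pi^j}\gamma+s\,\bar v\circ\ot{\pi^j}\gamma$ pushes $\pi^j$ to $(\id+s\bar v)_\#\gamma$, so
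\[
F_\eps\big((\id+s\bar v)_\#\gamma\big)\le F(\pi^j)+\frac1{2\eps}W_2^2(\pi^j,\gamma)+s\ell_j+\frac{s^2}{2\eps}\|\bar v\|^2 .
\]
If $\ell$ is a limit point of $(\ell_j)$, this and \eqref{eq:firstorder} give $F_\eps(\gamma_{t+s})\le F_\eps(\gamma_t)+s\ell+o(|s|)$ for both signs of $s$. Therefore $\ell_j\to\ddt F_\eps(\gamma_t)$.

Taking $j$ large, we find $\pi_\eps\in\cD(\cI)$ that satisfies \eqref{eq:nearmin} and
\begin{align}
H(\pi_\eps,p_\eps)&\le f(\pi_\eps)-h(\pi_\eps)+\eps,\qquad\text{where }p_\eps=\bt{\pi_\eps}\gamma/\eps-\theta\xi_{\pi_\eps},\label{eq:v1}\\
\ddt F_\eps(\gamma_t)&\le\ip{p_\eps+\theta\xi_{\pi_\eps}}{v\circ\ot{\pi_\eps}\gamma}+\eps .\label{eq:v2}
\end{align}

\underline{The slope almost converges.} We have $W_2(\pi_\eps,\gamma)\le1$ and $H(\pi,p)\ge c\|p\|^2-C-\|p\|\,\|\sB[\pi]\|$. Thus \eqref{eq:v1} gives
\[
\|p_\eps\|\le C_1\big(1+\|\xi_{\pi_\eps}\|\big),
\]
with $C_1$ independent of $\theta$, $\eps$ and $t$. Let $\theta\ge4C_1$ and $J=1+\|\xi_\gamma\|$. Lemma \ref{lem:slope} gives $1+\|\xi_{\pi_\eps}\|\le J+\frac12(1+\|\xi_{\pi_\eps}\|)$. This proves the first two of the following bounds, and the third follows by using the lemma again:
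\begin{equation}\label{eq:defect}
1+\|\xi_{\pi_\eps}\|\le2J,\qquad\|p_\eps\|\le2C_1J,\qquad\|\xi_{\pi_\eps}\|^2-\|\xi_\gamma\|^2\le\frac{12C_1J^2}\theta .
\end{equation}

\underline{The limit $\eps\to0$.} By Lemma \ref{lem:compact}, $\pi_\eps\to\gamma$ in $L^1$ and $\xi_{\pi_\eps}\to\xi_\gamma$ weakly. By Assumption \ref{ass:coef}, $h(\pi_\eps)\to h(\gamma)$ and $b[\pi_\eps]\to b[\gamma]$ strongly. Take a subsequence that realizes $\limsup_\eps\ddt F_\eps(\gamma_t)$ and along which $p_\eps$ converges weakly to some $p$. With $A_\eps=A(\cdot,\pi_\eps(\cdot),\pi_\eps)$,
\[
H(\pi_\eps,p_\eps)=\cL^*(\pi_\eps,p_\eps)-\ip{p_\eps}{b[\pi_\eps]}-\ip{A_\eps^\top p_\eps}{\xi_{\pi_\eps}}.
\]
By Lemma \ref{lem:fields}, the first term is lower semicontinuous and the second converges. By parts (b) and (c) of that lemma and \eqref{eq:defect}, the third converges up to an error $C\theta^{-1/2}J^2$. Hence \eqref{eq:conv} and \eqref{eq:v1} give
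\begin{equation}\label{eq:Hlim}
H(\gamma,p)\le f(\gamma)-h(\gamma)+C\theta^{-1/2}J^2 .
\end{equation}
Moreover $v\circ\ot{\pi_\eps}\gamma\to v$ strongly. Indeed the norms are equal, and for every bounded Lipschitz field $\zeta$,
\[
\|v\circ\ot{\pi_\eps}\gamma-\zeta\|_{\pi_\eps}\le\|v-\zeta\|_\gamma+\mathrm{Lip}(\zeta)\,W_2(\pi_\eps,\gamma).
\]
So the right side of \eqref{eq:v2} tends to $\ip pv+\theta\ip{\xi_\gamma}v$. By \eqref{eq:H}, $\ip pv\le H(\gamma,p)+\cL(\gamma,u_t)$. Together with \eqref{eq:Hlim}, this shows that for a.e.\ $t$
\[
\limsup_{\eps\to0}\ddt F_\eps(\gamma_t)\le f(\gamma_t)-h(\gamma_t)+\cL(\gamma_t,u_t)+\theta\ddt\cE(\gamma_t)+C\theta^{-1/2}\big(1+\cI(\gamma_t)\big),
\]
with $C$ independent of $\theta$ and $t$.

\underline{The limit $\theta\to\infty$.} By \eqref{eq:v2} and \eqref{eq:defect}, $\ddt F_\eps(\gamma_t)$ is bounded above by the integrable function $C\theta(1+\|\xi_{\gamma_t}\|)\|v_t\|+1$. We may therefore integrate the last inequality, using Fatou's lemma and \eqref{eq:conv}. The term $\theta(\cE(\gamma_t)-\cE(\gamma_0))$ appears on both sides and cancels. Letting $\theta\to\infty$, we obtain
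\[
f(\gamma_t)\le y(t):=f(\gamma_0)+\int_0^t\big(f(\gamma_s)-h(\gamma_s)+\cL(\gamma_s,u_s)\big)\dd s\qquad\text{for all }t\le T .
\]
Thus $y'\le y-h+\cL$ a.e., and $e^{-T}f(\gamma_T)\le e^{-T}y(T)\le f(\gamma_0)-\cA_T(\gamma_\cdot,u_\cdot)$. Letting $T\to\infty$ gives $f\ge\Phi$.
\end{proof}

Corollary \ref{cor:flow}(b) and Proposition \ref{prop:superopt} prove Theorem \ref{thm:main}(a).

\section{The subsolution and supersolution properties}\label{sec:exist}

\subsection{Dynamic programming and continuity}\label{sec:cont}

Admissible pairs can be shifted in time and concatenated. As in \cite[Proposition 3.1]{CKTT24}, it follows that
\begin{equation}\label{eq:DPP}\tag{DPP}
\Phi(\mu_0)\ge\cA_T(\mu_\cdot,u_\cdot)+e^{-T}\Phi(\mu_T)\qquad\text{for all }(\mu_\cdot,u_\cdot)\in\adm_T,
\end{equation}
with equality for all $T$ along an optimal pair. Corollary \ref{cor:curves} with $T=\infty$ shows that optimal pairs exist and that $\Phi$ is upper semicontinuous.

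\begin{proposition}\label{prop:lsc}
$\Phi$ is lower semicontinuous.
\end{proposition}

\begin{proof}
Let $W_2(\mu_n,\mu)\to0$ with $\cE(\mu_n)$ bounded. Since $\Phi$ is bounded, \eqref{eq:DPP} gives
\begin{equation}\label{eq:join}
\Phi(\gamma_0)\ge\Phi(\gamma_T)-C\int_0^T\big(1+\|u_t\|^2\big)\dd t\qquad\text{for all }(\gamma_\cdot,u_\cdot)\in\adm_T .
\end{equation}

\underline{Step 1: the case $\limsup_n\cE(\mu_n)\le\cE(\mu)$.} Every $AC^2$ curve $\gamma_\cdot$ with $\int\cI(\gamma_t)\dd t<\infty$ is admissible, with control equal to its tangent velocity plus $\sB[\gamma_t]$. On bounded sets this control satisfies $\|u_t\|^2\le C(1+|\dot\gamma_t|^2+\cI(\gamma_t))$.

Fix $s\in(0,1)$ and join $\mu_n$ to $\mu$ by three arcs. The first is the gradient flow from $\mu_n$ to $\sS_s\mu_n$. The second is the image under $\sS_s$ of a unit speed geodesic from $\mu_n$ to $\mu$. The third is the gradient flow from $\mu$ to $\sS_s\mu$, run backwards. By Lemma \ref{lem:E}(a) and (d), these arcs stay in a fixed bounded set, and on the second one the speed is at most $1$ and $\cI\le C/s$. Thus \eqref{eq:join} gives
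\[
\Phi(\mu)-\Phi(\mu_n)\le C\Big(s+\cE(\mu_n)-\cE(\sS_s\mu_n)+\frac{W_2(\mu_n,\mu)}s+\cE(\mu)-\cE(\sS_s\mu)\Big).
\]
By lower semicontinuity of $\cE$, the upper limit of the right side is at most $C(s+2\cE(\mu)-2\cE(\sS_s\mu))$. This tends to $0$ with $s$.

\underline{Step 2: the general case.} Let $\mu^n_\cdot$ start at $\mu_n$ with zero control. By \eqref{eq:energy}, $\int_0^1\cI(\mu^n_t)\dd t\le C$ and $W_2(\mu^n_t,\mu_n)\le C\sqrt t$ for $t\le1$. Let $\delta_n=W_2(\mu_n,\mu)+1/n$. For large $n$ there is $t_n\in[\delta_n^2,\delta_n]$ such that $\pi_n:=\mu^n_{t_n}$ satisfies $t_n\cI(\pi_n)\le C/|\log\delta_n|$. As $\delta_n\le\sqrt{t_n}$, we also have $W_2(\pi_n,\mu)\le C\sqrt{t_n}$. By \eqref{eq:tangent},
\[
\cE(\pi_n)\le\cE(\mu)+\cI(\pi_n)^{1/2}W_2(\pi_n,\mu)\le\cE(\mu)+C|\log\delta_n|^{-1/2}.
\]
So Step 1 applies to $(\pi_n)$. Finally $\Phi(\mu_n)\ge\Phi(\pi_n)-Ct_n$ by \eqref{eq:join}.
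\end{proof}

\subsection{The subsolution property}

\begin{proposition}\label{prop:sub}
$\Phi$ is a subsolution of \eqref{eq:HJ}.
\end{proposition}

\begin{proof}
Suppose that the condition fails for a test function $\varphi$. Let $S=\sup(\Phi-\varphi)$, which is finite. Then there is $\delta>0$ such that
\[
\Phi(\mu)-H(\mu,\grad\varphi(\mu))-h(\mu)>\delta\qquad\text{whenever }\mu\in\cD(\cI)\text{ and }(\Phi-\varphi)(\mu)>S-\delta .
\]
Take an optimal pair with $(\Phi-\varphi)(\mu_0)>S-\delta$. Equality in \eqref{eq:DPP} shows that $\Phi(\mu_t)$ is locally absolutely continuous, with derivative $\Phi-h+\cL$. By Lemma \ref{lem:E}(e) and \eqref{eq:H}, for a.e.\ $t$,
\begin{align*}
\ddt(\Phi-\varphi)(\mu_t)&=\Phi(\mu_t)-h(\mu_t)+\cL(\mu_t,u_t)-\ip{\grad\varphi(\mu_t)}{u_t-\sB[\mu_t]}\\
&\ge\Phi(\mu_t)-h(\mu_t)-H(\mu_t,\grad\varphi(\mu_t)).
\end{align*}
So $(\Phi-\varphi)(\mu_t)$ grows at rate at least $\delta$ as long as it exceeds $S-\delta$. It therefore tends to $+\infty$, a contradiction.
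\end{proof}

\subsection{The supersolution property}

\begin{proposition}\label{prop:super}
$\Phi$ is a supersolution of \eqref{eq:HJ}.
\end{proposition}

\begin{proof}
Let $\varphi=\theta\cE+\frac a2W_2^2(\cdot,\nu)$ and $\Psi=\Phi+\varphi$, extended by $+\infty$ outside $\cD(\cE)$. By Proposition \ref{prop:lsc}, $\Psi$ is lower semicontinuous on the complete space $(\cP_2,W_2)$. It is bounded below and has bounded sublevel sets. Given $\delta\in(0,1)$, Ekeland's principle provides $\mu\in\cD(\cE)$ with
\[
\Psi(\mu)\le\inf\Psi+\delta,\qquad\Psi(\pi)\ge\Psi(\mu)-\delta W_2(\pi,\mu)\quad\text{for all }\pi .
\]
Let $u$ be a bounded Borel field, and let $\mu_\cdot$ start at $\mu$ with control $u$, as in Corollary \ref{cor:flow}(a). Below, $c$ and $C$ may depend on $\varphi$, but not on $\delta$ or $u$. For $\pi\in\cD(\cI)$ put $v[\pi]=u-\sB[\pi]$ and
\[
R(\pi)=\cL(\pi,u)-h(\pi)+\ip{\grad\varphi(\pi)}{v[\pi]}+\delta\|v[\pi]\| .
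\]
By \eqref{eq:DPP} and Lemma \ref{lem:E}(e), as $t\downarrow0$,
\[
0\le\Psi(\mu_t)-\Psi(\mu)+\delta W_2(\mu_t,\mu)\le t\,\Phi(\mu)+\int_0^tR(\mu_s)\dd s+O(t^2).
\]
So there are times $s_n\downarrow0$ such that $\pi_n:=\mu_{s_n}\in\cD(\cI)$ and $\liminf_nR(\pi_n)\ge-\Phi(\mu)$. For large $n$, \eqref{eq:coercive} and Young's inequality give
\[
R(\pi_n)\le-c\big(\cI(\pi_n)+\|v[\pi_n]\|^2\big)+C\big(1+\|u\|^2_{\pi_n}\big).
\]
Hence $\cI(\pi_n)$ is bounded. By Lemma \ref{lem:compact}, $\mu\in\cD(\cI)$ and $\pi_n\to\mu$ in $L^1$. It follows that
\begin{equation}\label{eq:Ibound}
\cI(\mu)\le\limsup_n\big(\cI(\pi_n)+\|v[\pi_n]\|^2\big)\le C\big(1+\|u\|_\mu^2\big).
\end{equation}

The fields $\xi_{\pi_n}$ and $v[\pi_n]$ converge weakly, and $u-b[\pi_n]$ converges strongly. Also $\bt{\pi_n}\nu\to\bt\mu\nu$ strongly: the norms converge, and the optimal plans converge narrowly to the unique optimal plan from $\mu$ to $\nu$, which identifies the weak limit. With $A_n=A(\cdot,\pi_n(\cdot),\pi_n)$,
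\[
\ip{\grad\varphi(\pi_n)}{v[\pi_n]}=\theta\ip{\xi_{\pi_n}}{u-b[\pi_n]}-a\ip{\bt{\pi_n}\nu}{v[\pi_n]}-\theta\ip{\xi_{\pi_n}}{A_n\xi_{\pi_n}}.
\]
By Lemma \ref{lem:fields}, the first two inner products converge and the third is lower semicontinuous. Therefore
\begin{equation}\label{eq:final}
\Phi(\mu)-h(\mu)\ge\ip{-\grad\varphi(\mu)}{u-\sB[\mu]}-\cL(\mu,u)-C\delta\big(1+\|u\|_\mu\big).
\end{equation}
By density this holds for all $u\in L^2(\mu)$. Taking $u=0$ in \eqref{eq:Ibound} shows that $\|\grad\varphi(\mu)\|\le C$. So a maximizer $u$ for $H(\mu,-\grad\varphi(\mu))$ has $\|u\|\le C$, and \eqref{eq:final} gives
\[
\Phi(\mu)-H(\mu,-\grad\varphi(\mu))-h(\mu)\ge-C\delta .
\]
The points $\mu$ obtained for $\delta=1/n$ form the sequence required by Definition \ref{def:visc}.
\end{proof}

Propositions \ref{prop:lsc}--\ref{prop:super} and part (a) prove Theorem \ref{thm:main}(b).

\section{Below McCann's exponent}\label{sec:ill}

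In this section we assume the hypotheses of Theorem \ref{thm:ill}, so that $H(\mu,z)=\frac12\|z\|^2-\ip z{\xi_\mu}$. Put $\sigma=d(1-m)$. The range of $m$ is equivalent to
\[
1<\sigma<2m .
\]
A bump of width $\ell$ has energy of order $-\ell^\sigma$ and slope of order $\ell^{\sigma-1}$. As $\sigma>1$, a small bump can be kept from spreading at almost no cost.

Let $\rho\ge0$ have mass at most $1$, let $x_0\in\R^d$, and put $R^2=\int|x-x_0|^2\rho\dd x$. H\"older's inequality inside and outside the ball $B_R(x_0)$ gives
\begin{equation}\label{eq:carlson}
\int\rho^m\dd x\le C\Big(\int|x-x_0|^2\rho\dd x\Big)^{\sigma/2}.
\end{equation}
In particular $-C\sM^{\sigma/2}\le\cE\le0$. Thus $\cD(\cE)=\cP_2$, and semicontinuity in Definition \ref{def:visc} is the usual one for $W_2$. The energy is still lower semicontinuous for $\wto$ \cite[Section 9.3]{AGS08}. If $\mu\in\cD(\cI)$, then $\mu^m\in W^{1,1}(\R^d)$ and $\nabla\mu^m=\mu\xi_\mu$. Integration by parts gives
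\begin{equation}\label{eq:parts}
d\int\mu^m\dd x=-\ip{\xi_\mu}{\id},\qquad\ip{\xi_\mu}{\nabla\psi}\le0\quad\text{for every convex Lipschitz }\psi .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ill}(a)]
Let $g_\ell$ be the centered Gaussian with covariance $\ell^2\mathrm{Id}$. Let $\gamma$ have at most $N$ atoms, and write $\rho=\gamma*g_\ell=\sum_i\rho_i$, with one term per atom. We have $|\nabla\rho|^2/\rho\le\sum_i|\nabla\rho_i|^2/\rho_i$ and $\rho^{2m-2}\le\rho_i^{2m-2}$. As $m>1/2$, scaling gives
\begin{equation}\label{eq:dust}
\cI(\gamma*g_\ell)=m^2\int\rho^{2m-3}|\nabla\rho|^2\dd x\le m^2\sum_i\int\rho_i^{2m-3}|\nabla\rho_i|^2\dd x\le CN\ell^{2\sigma-2}.
\end{equation}

Let $\mu\in\cP_2$ and $\delta>0$. For $k\ge0$ choose a finitely supported $\gamma^k$ with $W_2(\gamma^k,\mu)\le2^{-k}\delta$. On $[2^{-k-1},2^{-k}]$ let $\gamma_t$ be a geodesic from $\gamma^{k+1}$ to $\gamma^k$. Set $\gamma_0=\mu$, and $\gamma_t=\gamma^0$ for $t\ge1$. This curve is $3\delta$-Lipschitz, and its number of atoms is bounded on each interval $[2^{-k},\infty)$.

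By \eqref{eq:dust} there is a $\delta$-Lipschitz function $\ell(t)$ with $\ell(0)=0$ and $0<\ell(t)\le\delta$ for $t>0$, such that $\mu_t=\gamma_t*g_{\ell(t)}$ has $\cI(\mu_t)\le\delta^2$ for all $t>0$. The curve $\mu_\cdot$ starts at $\mu$, is $C\delta$-Lipschitz, and stays within distance $C\delta$ of $\mu$. It is admissible, with control equal to its tangent velocity plus $\xi_{\mu_t}$, and this control has norm at most $C\delta$. Letting $\delta\to0$ gives $\Phi(\mu)\ge h(\mu)$.
\end{proof}

The viscosity inequalities detect the same phenomenon.

\begin{lemma}\label{lem:above}
If $h\in C_b(\cP_p(\R^d))$, then every viscosity solution satisfies $f\ge h$ on $\cP_2$.
\end{lemma}

\begin{proof}
As $f$ and $h$ are continuous, it suffices to prove $f(\gamma)\ge h(\gamma)$ for finitely supported $\gamma$. Let $\mu\in\cD(\cI)$ and $w=W_2(\mu,\gamma)$. Apply \eqref{eq:carlson} to the restriction of $\mu$ to each set $\{\ot\mu\gamma=x_i\}$, where $x_i$ is an atom of $\gamma$. This gives $\int\mu^m\dd x\le C_\gamma w^\sigma$. The map $\ot\mu\gamma$ is the gradient of a convex Lipschitz function, so \eqref{eq:parts} gives $\ip{\xi_\mu}{\bt\mu\gamma}\le C_\gamma w^\sigma$. For the test function $\varphi=\cE+\frac a2W_2^2(\cdot,\gamma)$ we conclude that
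\begin{align*}
H(\mu,-\grad\varphi(\mu))&=\tfrac12a^2w^2-2a\ip{\xi_\mu}{\bt\mu\gamma}+\tfrac32\cI(\mu)\\
&\ge\tfrac12(aw)^2-C_\gamma(aw)w^{\sigma-1}\ge-C_\gamma w^{2\sigma-2},
\end{align*}
uniformly in $a$. Since $\cE(\gamma)=0$, the supersolution property provides $\mu_a$ such that, with $w_a=W_2(\mu_a,\gamma)$,
\[
f(\mu_a)-C_\gamma w_a^\sigma+\frac a2w_a^2\le f(\gamma)+\frac1a,\qquad f(\mu_a)\ge h(\mu_a)-C_\gamma w_a^{2\sigma-2}-\frac1a .
\]
As $a\to\infty$, the first inequality gives $w_a\to0$ and $\limsup f(\mu_a)\le f(\gamma)$. The second then gives $f(\gamma)\ge h(\gamma)$, because $\sigma>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ill}(b)]
Let $\cO$ be the set of rewards $h$ for which there are $\bar\mu\in\cP_2$ and $\theta\in(0,1)$ with
\begin{equation}\label{eq:O}
\sup_{\mu\in\cD(\cI)}\Big\{h(\mu)-\theta\Big(\cE(\mu)+\tfrac18W_2^2(\mu,\bar\mu)+\tfrac12\cI(\mu)\Big)\Big\}<h(\bar\mu)-\theta\cE(\bar\mu).
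\end{equation}
This set is open.

\underline{No solution for $h\in\cO$.} Let $f$ be a subsolution, and take $\varphi=\theta\cE+\frac\theta4W_2^2(\cdot,\bar\mu)$. By convexity of the squared norm,
\[
H(\mu,\grad\varphi(\mu))=\tfrac12\big\|(1-\theta)\xi_\mu+\tfrac\theta2\bt\mu{\bar\mu}\big\|^2-\tfrac12\cI(\mu)\le\tfrac\theta8W_2^2(\mu,\bar\mu)-\tfrac\theta2\cI(\mu).
\]
By Definition \ref{def:visc}, $\sup(f-\varphi)$ is therefore at most the left side of \eqref{eq:O}. Evaluating $f-\varphi$ at $\bar\mu$ gives $f(\bar\mu)<h(\bar\mu)$. So no subsolution lies above $h$. By Lemma \ref{lem:above} there is no viscosity solution. By part (a), neither $\Phi$ nor its upper semicontinuous envelope is a subsolution.

\underline{A sufficient condition for $h\in\cO$.} Let $\bar\mu\in\cP_2$ be absolutely continuous, so that $\cE(\bar\mu)<0$. Suppose that
\begin{equation}\label{eq:peak}
h\le h(\bar\mu)-c\min\{1,W_1(\cdot,\bar\mu)\}\qquad\text{for some }c>0 .
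\end{equation}
If \eqref{eq:O} failed for every $\theta$, there would be $\mu_\theta\in\cD(\cI)$ with
\[
\frac{h(\bar\mu)-h(\mu_\theta)}\theta+\cE(\mu_\theta)+\tfrac18W_2^2(\mu_\theta,\bar\mu)+\tfrac12\cI(\mu_\theta)\le\cE(\bar\mu)+\theta .
\]
Then $\sM(\mu_\theta)$ is bounded, and \eqref{eq:peak} gives $\mu_\theta\wto\bar\mu$ as $\theta\to0$. Lower semicontinuity of $\cE$ now forces $\cI(\mu_\theta)\to0$ and $\cE(\mu_\theta)\to\cE(\bar\mu)<0$. But \eqref{eq:parts} gives $|\cE(\mu_\theta)|\le C(\cI(\mu_\theta)\sM(\mu_\theta))^{1/2}\to0$, a contradiction. So \eqref{eq:peak} implies $h\in\cO$. This covers the tracking rewards.

\underline{Density.} Given $h$ and $\eps>0$, choose an absolutely continuous $\bar\mu\in\cP_2$ with $h(\bar\mu)>\sup h-\eps$. The reward $\min\{h,h(\bar\mu)\}-\eps\min\{1,W_1(\cdot,\bar\mu)\}$ satisfies \eqref{eq:peak} and is within $2\eps$ of $h$.
\end{proof}

\appendix
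\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:E}(b) under Assumption \ref{ass:E}(b)]
The argument is standard, compare \cite[Section 10.4.3]{AGS08}. Let $\eta_\eps$ be the uniform probability density on the ball $B_\eps$.

\underline{Finite slope implies $\mu\in\cD(\cI)$.} Write $\mu=\rho+\varsigma$ with $\varsigma$ singular, and put $\varsigma_\eps=\varsigma*\eta_\eps$. Then $W_2(\rho+\varsigma_\eps,\mu)\le\eps$, $\varsigma_\eps\le C\eps^{-d}$, and $\varsigma_\eps\to0$ a.e. Hence $\int\min\{\varsigma_\eps,\rho\}\dd x\to0$, so the integral of $\varsigma_\eps$ over $\{\varsigma_\eps\ge\rho\}$ tends to $\varsigma(\R^d)$. On this set
\[
(\rho+\varsigma_\eps)^m-\rho^m\ge(2^m-1)\varsigma_\eps^m\ge c\,\eps^{d(1-m)}\varsigma_\eps .
\]
Since $d(1-m)<1$, the slope $|\partial\cE|(\mu)$ is infinite unless $\varsigma=0$. If $\varsigma=0$ and $\zeta\in C_c^\infty$, the derivative of $\cE((\id+s\zeta)_\#\mu)$ at $s=0$ is $-\int\mu^m\nabla\cdot\zeta\dd x$. Its modulus is at most $|\partial\cE|(\mu)\|\zeta\|_\mu$. So a finite slope implies $\mu\in\cD(\cI)$ and $\|\xi_\mu\|\le|\partial\cE|(\mu)$.

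\underline{Proof of \eqref{eq:tangent}.} Let $\mu\in\cD(\cI)$. Suppose first that $\nu$ is absolutely continuous with compact support. Then $\ot\mu\nu=\nabla\psi$ with $\psi$ convex and Lipschitz. Let $D^2\psi$ be its pointwise Hessian. The Monge--Amp\`ere equation \cite{Mc97} gives $\int\nu^m\dd x=\int\mu^m(\det D^2\psi)^{1-m}\dd x$. By the arithmetic-geometric mean inequality and $d(1-m)<1$,
\[
(\det D^2\psi)^{1-m}\le1+(1-m)(\operatorname{tr}D^2\psi-d).
\]
The function $\operatorname{tr}D^2\psi$ is bounded above by the distributional Laplacian of $\psi$, and $\mu^m\in W^{1,1}(\R^d)$. Therefore
\[
\cE(\nu)-\cE(\mu)\ge-\int\mu^m(\operatorname{tr}D^2\psi-d)\dd x\ge\int\nabla\mu^m\cdot(\nabla\psi-x)\dd x=\ip{\xi_\mu}{\bt\mu\nu}.
\]
For general $\nu$, let $\nu_n$ be $\nu$ conditioned on $B_n$ and convolved with $\eta_{1/n}$. Then $W_2(\nu_n,\nu)\to0$ and $\nu_n\to\nu^{ac}$ a.e., so $\limsup_n\cE(\nu_n)\le\cE(\nu)$ by Fatou's lemma. Moreover $\bt\mu{\nu_n}\to\bt\mu\nu$ in $L^2(\mu)$ by \cite[Lemma 3.6]{CKTT24}. This proves \eqref{eq:tangent}, which in turn gives $|\partial\cE|(\mu)\le\|\xi_\mu\|$.
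\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
By \eqref{eq:tangent} with a fixed $\nu\in\cD(\cE)$, the energies $\cE(\mu_n)$ are bounded. Hence $\mu\in\cD(\cE)$, and each of the three terms of $\cE(\mu_n)$ is bounded. The densities $\mu_n$ are equi-integrable. Under Assumption \ref{ass:E}(a) this follows from the superlinearity of $U$. Under Assumption \ref{ass:E}(b) it follows from $md/(d-1)>1$ and the Sobolev inequality
\[
\|\mu_n^m\|_{L^{d/(d-1)}}\le C\|\nabla\mu_n^m\|_{L^1}\le C\,\cI(\mu_n)^{1/2}.
\]

Next we treat the interaction. Integrate $W(x-y)\le C(1+W(x-z)+W(z-y))$ against $\mu_n$ in $y\in\R^d$ and in $z\in B_R$, where $R$ is such that $\mu_n(B_R)\ge\frac12$ for all $n$. This shows that $W*\mu_n$ is locally bounded, uniformly in $n$. For every $r>0$, convexity and the doubling condition give
\[
r|\nabla W(z)|\le\sup_{|e|\le r}W(z+e)\le CW(z)+C_r .
\]
Thus $\nabla W(x-\cdot)$ is uniformly integrable with respect to $(\mu_n)$. It follows that $\nabla W*\mu_n\to\nabla W*\mu$ pointwise, with locally uniform bounds.

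Since $\nabla V$ is locally bounded in $\Omega$, \eqref{eq:xi} now shows that $\nabla P(\mu_n)$ is bounded in $L^1(B)$ for each ball $B\Subset\Omega$. As $\mu_n\le2/|B|$ on at least half of $B$, Poincar\'e's inequality bounds $P(\mu_n)$ in $W^{1,1}(B)$. So along a subsequence $P(\mu_n)$ converges in $L^1_{\rm loc}(\Omega)$ and a.e. The function $P(r)/r^{1-1/d}$ is positive and nondecreasing, so $P$ is a homeomorphism of $[0,\infty)$. Hence $\mu_n$ converges a.e., and Vitali's theorem gives $\mu_n\to\mu$ in $L^1$. Finally, every weak limit point of $(\xi_{\mu_n})$ satisfies \eqref{eq:xi} for $\mu$. So $\mu\in\cD(\cI)$, and the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:model}]
We verify Assumption \ref{ass:coef}(c). Let $\beta=m-1+1/d$, so that $q\beta>1$. Define $s\in(1,3]$ by $1-1/s=2/(3q)$, and let $s'$ be its conjugate exponent. By the inequalities of H\"older and Young,
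\begin{equation}\label{eq:young}
\|K_1*\mu\|_\mu^2\le\|\mu\|_{L^s}\|K_1*\mu\|^2_{L^{2s'}}\le\|K_1\|_{L^q}^2\|\mu\|_{L^s}^3 .
\end{equation}
We have $\cI(\mu)=c\|\nabla\mu^{m-1/2}\|_{L^2}^2$ and $\|\mu\|_{L^1}=1$. The Gagliardo--Nirenberg inequality therefore gives
\[
\|\mu\|_{L^r}\le C_r\,\cI(\mu)^{(1-1/r)/(2\beta)}\qquad\text{whenever}\quad0\le1-\frac1r<\frac{2\beta}{2m-1}.
\]
The exponent $r=s$ lies in this range. Indeed, if $m\le2$ then $\frac2{3q}<\frac{2\beta}3\le\frac{2\beta}{2m-1}$, and if $m>2$ then $\frac2{3q}\le\frac23<\frac{2\beta}{2m-1}$. Hence
\[
\|b[\mu]\|_\mu^2\le C\big(1+\sM(\mu)+\cI(\mu)^{1/(q\beta)}\big).
\]
As $q\beta>1$ and $A$ is elliptic, both inequalities in Assumption \ref{ass:coef}(c) follow, with a larger $\Lambda$.

Now let $\mu_n\wto\mu$ with $\cI(\mu_n)$ bounded. The densities converge in $L^1$ and are bounded in $L^r$ for some $r>s$, so they converge in $L^s$. By the estimates in \eqref{eq:young}, $K_1*\mu_n\to K_1*\mu$ strongly. The moment bound gives $\int(1+|x|)|\mu_n-\mu|\dd x\to0$. Hence the fields $b_0+K_0*\mu_n$ converge pointwise and are bounded by $C(1+|x|)$, so they converge weakly. If also $W_2(\mu_n,\mu)\to0$, then $\int|x|^2|\mu_n-\mu|\dd x\to0$ by Scheff\'e's lemma, and the convergence is strong.
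\end{proof}

\begin{thebibliography}{CGKPR24}
\small
\bibitem[AGS08]{AGS08} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem[Av19]{Av19} Yu.~Averboukh. Krasovskii--Subbotin approach to mean field type differential games. \emph{Dyn. Games Appl.} 9 (2019).
\bibitem[BC24]{BC24} G.~Barles, E.~Chasseigne. \emph{On modern approaches of Hamilton--Jacobi equations and control problems with discontinuities}. Birkh\"auser, 2024.
\bibitem[BEHZ26]{BEHZ26} E.~Bayraktar, I.~Ekren, X.~He, X.~Zhang. A comparison principle for Wasserstein PDEs with state- and law-dependent common noise. arXiv:2606.04377.
\bibitem[BL26]{BL26} C.~Bertucci, P.-L.~Lions. Non-linear Stegall's lemma and general Hamilton--Jacobi--Bellman equations on Wasserstein spaces. arXiv:2606.31297.
\bibitem[CGKPR24]{CGKPR24} A.~Cosso, F.~Gozzi, I.~Kharroubi, H.~Pham, M.~Rosestolato. Master Bellman equation in the Wasserstein space: uniqueness of viscosity solutions. \emph{Trans. Amer. Math. Soc.} 377 (2024).
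\bibitem[CKT21]{CKT21} G.~Conforti, R.~C.~Kraaij, D.~Tonon. Hamilton--Jacobi equations for controlled gradient flows: the comparison principle. arXiv:2111.13258.
\bibitem[CKT23]{CKT23} G.~Conforti, R.~C.~Kraaij, D.~Tonon. Hamilton--Jacobi equations for controlled gradient flows: cylindrical test functions. arXiv:2302.06571.
\bibitem[CKTT24]{CKTT24} G.~Conforti, R.~C.~Kraaij, L.~Tamanini, D.~Tonon. Hamilton--Jacobi equations for Wasserstein controlled gradient flows: existence of viscosity solutions. arXiv:2401.02240.
\bibitem[CLSW98]{CLSW98} F.~H.~Clarke, Yu.~S.~Ledyaev, R.~J.~Stern, P.~R.~Wolenski. \emph{Nonsmooth analysis and control theory}. Springer, 1998.
\bibitem[CS24]{CS24} T.~Caillet, F.~Santambrogio. Doubly nonlinear diffusive PDEs: new existence results via generalized Wasserstein gradient flows. arXiv:2402.02882.
\bibitem[DJS23]{DJS23} S.~Daudin, J.~Jackson, B.~Seeger. Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise. arXiv:2312.02324.
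\bibitem[DS24]{DS23} S.~Daudin, B.~Seeger. A comparison principle for semilinear Hamilton--Jacobi--Bellman equations in the Wasserstein space. \emph{Calc. Var. Partial Differential Equations} 63 (2024).
\bibitem[FK06]{FK06} J.~Feng, T.~G.~Kurtz. \emph{Large deviations for stochastic processes}. Amer. Math. Soc., 2006.
\bibitem[FK09]{FK09} J.~Feng, M.~Katsoulakis. A comparison principle for Hamilton--Jacobi equations related to controlled gradient flows in infinite dimensions. \emph{Arch. Ration. Mech. Anal.} 192 (2009).
\bibitem[FMZ21]{FMZ21} J.~Feng, T.~Mikami, J.~Zimmer. A Hamilton--Jacobi PDE associated with hydrodynamic fluctuations from a nonlinear diffusion equation. \emph{Comm. Math. Phys.} 385 (2021).
\bibitem[FS13]{FS13} J.~Feng, A.~\'Swi\k{e}ch. Optimal control for a mixed flow of Hamiltonian and gradient type in space of probability measures. \emph{Trans. Amer. Math. Soc.} 365 (2013).
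\bibitem[KS88]{KS88} N.~N.~Krasovskii, A.~I.~Subbotin. \emph{Game-theoretical control problems}. Springer, 1988.
\bibitem[Li09]{Li09} S.~Lisini. Nonlinear diffusion equations with variable coefficients as gradient flows in Wasserstein spaces. \emph{ESAIM Control Optim. Calc. Var.} 15 (2009).
\bibitem[Mc97]{Mc97} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).
\bibitem[MMS09]{MMS09} D.~Matthes, R.~J.~McCann, G.~Savar\'e. A family of nonlinear fourth order equations of gradient flow type. \emph{Comm. Partial Differential Equations} 34 (2009).
\bibitem[MTV20]{MTV20} L.~Monsaingeon, L.~Tamanini, D.~Vorotnikov. The dynamical Schr\"odinger problem in abstract metric spaces. arXiv:2012.12005.
\bibitem[Sw96]{Sw96} A.~\'Swi\k{e}ch. Sub- and superoptimality principles of dynamic programming revisited. \emph{Nonlinear Anal.} 26 (1996).
\bibitem[SY24]{SY24} H.~M.~Soner, Q.~Yan. Viscosity solutions for McKean--Vlasov control on a torus. \emph{SIAM J. Control Optim.} 62 (2024).
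\bibitem[Va06]{Va06} J.~L.~V\'azquez. \emph{Smoothing and decay estimates for nonlinear diffusion equations}. Oxford University Press, 2006.
\bibitem[ZTZ24]{ZTZ24} J.~Zhou, N.~Touzi, J.~Zhang. Viscosity solutions for HJB equations on the process space. arXiv:2401.04920.
\end{thebibliography}

\end{document}
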